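\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Hidden Channel Noise Can Break the Square-Root Barrier in Keyless Authentication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice wants to authenticate a long message to Bob without a key. They may interact freely over an insecure channel, and Alice may send one block of $n$ symbols over a discrete memoryless channel of capacity $C$. Eve sees this block, may delay it, and may replace it through a noisy channel of her own, but she does not see Bob's output. Turning the block into authenticated bits guarantees a forgery probability of at best $2^{-nC/2+o(n)}$. We show that this barrier can be broken, and we bound by how much. We prove a single-letter lower bound on the forgery probability, valid even for quantum protocols with any number of rounds. Classical protocols attain its exponent for erasure channels, and for every channel once Alice's noise is conditioned on being typical. For binary symmetric channels with noise $p$ for Alice and $q\in(p,1/2]$ for Eve, we achieve the exponent $\min\{D(p\|q),\,C/(1+(1-2p)^2)\}$. This is optimal when the first term is the smaller one, and within a factor $1+O((1-2p)^4)$ of optimal as $p\to1/2$.
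\end{abstract}

\section{Introduction}

A receiver can tell a legitimate sender from an adversary with unlimited computing power only if the sender has something that the adversary lacks. Traditionally this is a secret key \cite{wegman}. It can also be a better communication channel. Such an advantage is a limited resource, and one would like to know how much security a given amount of it can buy.

Ostrev \cite{ostrev} studies a resource in which Alice and Eve each reach Bob through a noisy channel of block length $n$. Eve learns Alice's input, but not Bob's output. For binary symmetric channels with parameters $p<q\le 1/2$, he constructs a composable authenticated channel at every rate below $h(q)-h(p)$. He proposes to use it for quantum key distribution, and asks what further possibilities two-way interaction would give.

Once an insecure two-way channel is available, the rate is no longer the right measure: Jiang \cite{jiang1,jiang2} showed that a fixed number of noisy symbols can then authenticate messages of any length. What remains limited is the security. In this paper we study the largest exponent $E$ for which Eve's probability of forging a long message can be kept below $2^{-nE}$, while honest executions succeed with probability tending to one.

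There is a natural candidate for the limit. Naor, Segev and Smith \cite{nss} proved that with $\ell$ perfectly authenticated bits and unlimited insecure classical interaction, the optimal forgery probability for long messages is $\Theta(2^{-\ell/2})$. A channel of capacity $C$ carries at most $nC+o(n)$ bits. So any improvement of the construction in \cite{ostrev}, composed with any classical protocol for the resulting authenticated channel, guarantees an exponent of at most $C/2$. We call this the square-root barrier.

We show that the barrier is not a limit of the noisy resource. We prove single-letter bounds $E^-\le E\le E^+$ for every pair of discrete memoryless channels. The lower bound is achieved by a classical protocol. The upper bound holds for quantum protocols with any number of rounds, against an adversary who may delay Alice's block. The bounds have the following consequences.
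\begin{itemize}
\item For erasure channels they coincide. If Alice's bits are erased with probability $1/2$ and Eve's are always erased, the optimal exponent is $1-\frac12\log(1+\sqrt2)\approx0.364$, whereas $C/2=0.25$.
\item For binary symmetric channels the optimal exponent is $D(p\|q)$ whenever this is at most $C/(1+(1-2p)^2)$. For $q=1/2$ and $p\to1/2$ it is asymptotic to $C$, which is twice the barrier.
\item For every pair of channels, $E^+$ is the exact exponent once Alice's channel is conditioned on producing a typical output. This changes the resource by a distance $o(1)$.
\item The square-root bound for $\ell$ noiseless authenticated bits survives quantum communication.
\end{itemize}
We do not determine the exponent for every unconditioned channel; a small gap remains for binary symmetric channels with $q$ close to $1/2$. Our protocol is not computationally efficient.

The gain has a simple source. An adversary in the middle makes half of the moves in each of her two conversations, so she can raise the probability of a coincidence between them to roughly its square root. She has no such influence on noise that she does not see. In our protocol Bob never decodes Alice's block. He only tests whether his output fits the block that he expects, so part of the coincidence that Eve needs must be supplied by the noise. The main technical step is a way of selecting the block that holds Eve to essentially a square root for an arbitrary payoff, and not only for equality of two blocks.

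The closest earlier works are \cite{jiang2} and \cite{nss}. In Jiang's model the adversary also sees Bob's output. He shows that authentication is possible when some output distribution of Alice's nontrivial channel lies outside the convex hull of Eve's. He obtains a forgery probability $2^{-\Omega(\sqrt n)}$, together with lower bounds on this probability and on the number of rounds. Tu and Lai \cite{tulai} study exponents for one-way keyless authentication as a hypothesis testing problem, and our treatment of blocks injected by Eve is of the same standard kind. One-way authentication against a jamming adversary is studied in \cite{myopic} and the references given there.

Authentication from a short noiseless string was formalized by Vaudenay \cite{vaudenay}. Naor, Rotem and Segev \cite{lazy} consider users who compare only some positions of the string, and bound the forgery probability in terms of the number of positions compared; our erasure channel can be read as a user who picks the positions secretly at random. We take the shortening of messages by repeated hashing from \cite{gemmell,nss}, and the idea of playing two attacks against each other from \cite{nss}. We analyze the attacks with Kitaev's coin flipping bound \cite{gw} in place of entropy. Our selection lemma is a man-in-the-middle analogue of two-party random selection \cite{ggl}.

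Section \ref{sec:prelim} collects the known results that we use, and Section \ref{sec:model} describes the setting. Section \ref{sec:main} states and proves the two bounds. Section \ref{sec:ext} evaluates them for particular channels and treats adversaries who cannot delay. Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2, $h$ is the binary entropy, and $D$ is relative entropy; $D(p\|q)$ refers to Bernoulli distributions. We write $\|Z\|_s=(\Ex|Z|^s)^{1/s}$. Alice's channel $P(y|x)$ and Eve's channel $Q(y|z)$ have finite alphabets $\X,\Y,\Z$, with $|\X|\ge2$. The capacity of $P$ is $C$.

We use the following facts about types \cite[Chapter 2]{ck}. There are polynomially many joint types of length $n$. If $\tau$ is a joint type and the word $a$ has its first marginal as type, then the number of words $b$ such that $(a,b)$ has type $\tau$ lies between $2^{nH_\tau(B|A)}/\mathrm{poly}(n)$ and $2^{nH_\tau(B|A)}$. A memoryless channel $V$ with input $a$ gives each of these words probability $2^{-n[H_\tau(B|A)+D(\tau\|\tau_AV)]}$.

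\begin{definition}
For $x\in\X^n$, let $T(x)$ be the set of $y\in\Y^n$ with $P^n(y|x)>0$ such that the joint type $\tau$ of $(x,y)$ satisfies $|\tau(a,b)-\tau(a)P(b|a)|\le n^{-1/3}$ for all $a,b$. The \emph{trimmed channel} $\bar P^n(\cdot|x)$ is $P^n(\cdot|x)$ conditioned on $T(x)$.
\end{definition}

By Chebyshev's inequality, $P^n(T(x)|x)\to1$ uniformly in $x$. Define the distance between two channels as the largest total variation distance between their outputs on a common input. Then the distance between $\bar P^n$ and $P^n$ tends to zero.

We need two further results. The first is a standard consequence of the Marcinkiewicz--Zygmund inequality \cite{mz}.

\begin{theorem}\label{thm:mz}
For every $s\ge2$ there is a constant $K_s$ such that i.i.d.\ random variables $Z_1,\dots,Z_N$ with mean zero satisfy $\|\frac1N\sum_iZ_i\|_s\le K_sN^{-1/2}\|Z_1\|_s$.
\end{theorem}

The second is Kitaev's bound.

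\begin{theorem}\label{thm:kitaev}
Consider a two-party quantum protocol with finitely many rounds, finite-dimensional systems and no shared initial state, at the end of which each party may raise a flag. Let $\alpha$ be the largest probability with which a dishonest partner can make Alice raise her flag, and define $\beta$ likewise for Bob. Then an honest execution raises both flags with probability at most $\alpha\beta$.
\end{theorem}

This form follows from \cite[Theorems 5 and 9]{gw}. The two flags are represented by positive semidefinite operators $F_A,F_B$, and both are raised with probability $\langle F_A,F_B\rangle$. Moreover $F_A\le\alpha S$ for the representation $S$ of some strategy, and $\langle S,F_B\rangle\le\beta$. Against a classical party, the dishonest strategy can be taken to be classical.

\section{Interactive authentication in Abstract Cryptography}\label{sec:model}

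We work in the framework of \cite{mr,maurer}, as does \cite{ostrev}. The distance between two resources is the best advantage of an unbounded distinguisher.

\subsection{Resources and protocols}

Let $W$ be a channel from $\X^n$ to $\Y^n$; the main case is $W=P^n$. The noisy resource $\mathcal N^n_{W,Q}$ takes at most one block from Alice and gives at most one output to Bob:
\begin{enumerate}
\item When Alice enters $x\in\X^n$, store $x$ and show it to Eve.
\item When Eve enters ``deliver'' and some $x$ is stored, give Bob a sample of $W(\cdot|x)$.
\item When Eve enters $z\in\Z^n$, give Bob a sample of $Q^n(\cdot|z)$.
\end{enumerate}
Eve is never shown Bob's sample. This is the resource of \cite[Sections 5.1 and 5.3]{ostrev}, with Eve deciding whether to block at a time of her choice. The same power to delay is granted in \cite{nss}.

Alice and Bob also have an insecure two-way channel, which hands every message to Eve and lets her supply whatever is received. With Eve blocked, all messages and Alice's block are delivered in order.

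The ideal resource $\mathcal A^k$ also gives Bob at most one output:
\begin{enumerate}
\item When Alice enters $m\in\{0,1\}^k$, store $m$ and show it to Eve.
\item When Eve enters ``deliver'' and some $m$ is stored, give $m$ to Bob.
\item When Eve enters ``reject'', give $\bot$ to Bob.
\end{enumerate}

A \emph{protocol} consists of an opening conversation over the insecure channel, the transmission of one block over the noisy resource, and a closing conversation, after which Bob outputs a message or $\bot$. Each conversation has a fixed finite number of rounds, which may be zero and may depend arbitrarily on $n$ and $k$. A party who receives something out of turn aborts. The parties have private randomness and share nothing initially. In a \emph{quantum} protocol the insecure messages and the local memories are finite-dimensional quantum systems. This covers, for example, running quantum key distribution and then authenticating with the resulting key.

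\subsection{The two errors}

Let $p_{de}$ be the maximum over $m$ of the probability that Bob fails to output $m$ when Eve is blocked. In an attack, Eve also chooses Alice's message and the time at which it is entered, if at all. A \emph{forgery} occurs if Bob outputs a message that Alice has not entered. Let $p_{fa}$ be the supremum of its probability over all attacks. These are the two errors in the definition of construction.

\begin{proposition}
With Eve blocked, the distance between the real system and $\mathcal A^k$ is $p_{de}$. With Eve present, the smallest distance achievable by a simulator is $p_{fa}$.
\end{proposition}

\begin{proof}
With Eve blocked, the ideal resource always returns its input, which gives the first claim. For the second, let the simulator run the whole real system internally, starting its copy of Alice when it learns $m$. It enters ``deliver'' if its copy of Bob outputs the stored message, and ``reject'' on any other output. The two systems behave identically until a forgery occurs, so their distance is at most $p_{fa}$. Conversely, a distinguisher can run any attack and check for a forgery, which never occurs in the ideal system.
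\end{proof}

We keep the two errors separate, since $p_{de}$ measures availability and $p_{fa}$ measures security.

\begin{definition}
Fix channels $W_n$ and message lengths $k_n$. An exponent $E\ge0$ is \emph{achievable} if there are protocols for $k_n$-bit messages over $\mathcal N^n_{W_n,Q}$ with $p_{de}\to0$ and $p_{fa}\le2^{-nE}$ for all large $n$. The suprema of the achievable exponents for classical and for quantum protocols are $E_{cl}$ and $E_{qu}$.
\end{definition}

\section{The security obtainable from hidden noise}\label{sec:main}

Let $\pi$ be a distribution on $\X$. The cost to Eve of using her own channel is
\[
\Delta(\pi)=\sum_x\pi(x)\min_{Q'\in K}D(P(\cdot|x)\,\|\,Q')\in[0,\infty],
\]
where $K$ is the convex hull of the distributions $Q(\cdot|z)$.

The cost of misusing Alice's block involves two outputs of her channel. Let $\Gamma(\pi)$ be the set of distributions $V$ of triples $(X,Y_1,Y_2)$ in which both $(X,Y_1)$ and $(X,Y_2)$ have distribution $\pi(x)P(y|x)$. Let $R_\pi(y_1,y_2)=\sum_x\pi(x)P(y_1|x)P(y_2|x)$, and put
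\begin{align*}
B^+(\pi)&=\min_{V\in\Gamma(\pi)}\big[I_V(X;Y_1Y_2)+I_V(Y_1;Y_2|X)\big],\\
B^-(\pi)&=\min_{V\in\Gamma(\pi)}\big[I_V(X;Y_1Y_2)+D(V_{Y_1Y_2}\|R_\pi)\big]
=\min_{V\in\Gamma(\pi)}D(V\|\pi\times R_\pi).
\end{align*}
Data processing gives $B^-\le B^+$, and conditionally independent outputs give $B^+\le\log|\X|$. Finally, let
\[
E^\pm=\sup_\pi\min\{\Delta(\pi),\tfrac12B^\pm(\pi)\}.
\]

\begin{theorem}\label{thm:main}
Let $P,Q$ be discrete memoryless channels and let $k_n\ge2n\log|\X|$.
\begin{enumerate}
\item For $W_n=P^n$, we have $E^-\le E_{cl}\le E_{qu}\le E^+$.
\item For $W_n=\bar P^n$, we have $E_{cl}=E_{qu}=E^+$. No sequence $W_n$ at distance $o(1)$ from $P^n$ has a larger exponent.
\end{enumerate}
\end{theorem}

The proof has two parts. In Section \ref{sec:protocol} we construct protocols.

\begin{proposition}\label{prop:protocol}
For arbitrary message lengths $k_n$, classical protocols achieve every $0\le E<E^-$ when $W_n=P^n$, and every $0\le E<E^+$ when $W_n=\bar P^n$. If $k_n=O(n)$, their number of rounds is bounded independently of $n$.
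\end{proposition}

In Section \ref{sec:attack} we construct attacks.

\begin{proposition}\label{prop:attack}
Let $W$ be within distance $\delta$ of $P^n$, and let $k\ge2n\log|\X|$. For large $n$, every quantum protocol for $k$-bit messages over $\mathcal N^n_{W,Q}$ with $p_{de}+3\delta\le1/8$ has $p_{fa}\ge2^{-nE^+-o(n)}$. The term $o(n)$ depends only on $P$ and $Q$.
\end{proposition}

The exponent zero is achieved by sending the message in the clear, so the two propositions together prove Theorem \ref{thm:main}.

\subsection{Good protocols exist}\label{sec:protocol}

The basic protocol has integer parameters $r,\ell,b$ and a public table $c$ that maps transcripts to $\X^n$. Alice splits her message of $k=r\ell$ bits into pieces $m_1,\dots,m_r$ of $\ell$ bits each.
\begin{enumerate}
\item For $j=1,\dots,r$, Alice sends $m_j$ with a fresh uniform $u_j\in\{0,1\}^b$, and Bob answers with a fresh uniform $v_j\in\{0,1\}^b$.
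\item Alice enters $c(t)$ into the noisy resource, where $t=(m_1,u_1,v_1,\dots,m_r,u_r,v_r)$ is her transcript.
\item Bob has his own transcript $t'$, containing a message $m'$. On receiving $y$, he outputs $m'$ if $y\in T(c(t'))$, and $\bot$ otherwise.
\end{enumerate}

The following lemma limits Eve's joint influence on $c(t)$ and $c(t')$. Its left side counts only executions in which both transcripts are completed.

\begin{lemma}[Selection]\label{lem:selection}
Let $\mu$ be a distribution on $\X^n$, let $F:\X^n\times\X^n\to[0,1]$, and let $s>2$ satisfy $b+\ell\le sb/2$. There is a table $c$, with values in the support of $\mu$, such that every attack on step 1 satisfies
\[
\Ex\big[F(c(t),c(t'))\,\mathbf 1\{m\ne m'\}\big]\le2k\,2^b\,(2+4K_s)^{2r}\,\|F\|_s ,
\]
where the norm is taken with respect to $\mu\times\mu$.
\end{lemma}

\begin{proof}
We bound all attacks by the values of a few games, and then estimate those values for a random table.

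Each party makes $r$ random draws, which we call steps. In each step, at most $b+\ell$ new bits of that party's transcript are first fixed by Eve, and then the party appends $b$ uniform bits. The bits fixed by Eve are $(v_{j-1},m_j)$ for Alice, with $v_0$ empty, and $(m_j',u_j')$ for Bob. Allowing Eve to choose $m_j$ this late only helps her. The steps account for both transcripts, except for the string $v_r$ that Alice receives.

Give each completed execution with $m\ne m'$ a \emph{label}. It records the order in which the steps of Alice and Bob are interleaved, the string $v_r$, the first bit position $i$ where $m$ and $m'$ differ, and the value $a$ of that bit in $m$. There are at most $4^r\cdot2^b\cdot2k$ labels.

To each label we attach a game with $2r$ steps, played in the recorded order and with the recorded $v_r$. Eve's only restriction is that bit $i$ must be $a$ in $m$ and $1-a$ in $m'$. A final position has value $F(c(t),c(t'))$. Any other position has value
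\[
G=\max_e\;2^{-b}\sum_{u\in\{0,1\}^b}G_{e,u},
\]
where $e$ runs over Eve's permitted choices in the next step, and $G_{e,u}$ is the value of the resulting position. Fix an attack, and count its payoff only when the execution has the given label. Each next step either departs from the label, making this payoff zero, or is a step of the game. By backward induction, the expected payoff is at most the value of the initial position. Hence the left side in the lemma is at most the sum of the initial values over all labels. This sum depends only on $c$.

Now draw the entries of $c$ independently from $\mu$, and fix a label. Let $c_A$ and $c_B$ be the restrictions of $c$ to transcripts whose message has bit $i$ equal to $a$ and to $1-a$, respectively. They are independent. The game reads $c(t)$ from $c_A$ and $c(t')$ from $c_B$, so the value of every final position has norm $\|F\|_s$.

Consider a position whose next step is Alice's. Each $G_{e,u}$ is one and the same function of $c_B$ and of the entries of $c_A$ whose transcripts continue Alice's current prefix with $(e,u)$. These sets of entries are disjoint. Conditionally on $c_B$, the variables $G_{e,u}$ are therefore i.i.d. Let $M$ be their conditional mean and let $\gamma$ be their common unconditional norm. Then $\|M\|_s\le\gamma$, and
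\[
0\le G\le M+\max_e|Z_e|,\qquad Z_e=2^{-b}\sum_u(G_{e,u}-M).
\]
Applying Theorem \ref{thm:mz} conditionally on $c_B$ and averaging the $s$-th powers gives $\|Z_e\|_s\le2K_s2^{-b/2}\gamma$. Since $\max_e|Z_e|^s\le\sum_e|Z_e|^s$,
\[
\|G\|_s\le\gamma+2^{(b+\ell)/s}\cdot2K_s2^{-b/2}\gamma\le(1+2K_s)\gamma .
\]
The same holds for a step of Bob, with $c_A$ and $c_B$ exchanged. So each initial value has expectation at most $(1+2K_s)^{2r}\|F\|_s$. Sum over the labels, and choose a table for which the sum is at most its expectation.
\end{proof}

Next we estimate the payoff that matters to us. Fix $\pi$, choose types $\pi_n\to\pi$ supported within the support of $\pi$, and let $\mu$ be uniform on the words of type $\pi_n$. Let
\[
F(x,x')=W_n(T(x')|x),
\]
the probability that Bob accepts when he expects $x'$ and Alice has sent $x$.

\begin{lemma}\label{lem:payoff}
If $W_n=P^n$, then $\|F\|_2^2\le2^{-nB^-(\pi)+o(n)}$. If $W_n=\bar P^n$, then $\|F\|_2^2\le2^{-nB^+(\pi)+o(n)}$. For every $E'<\Delta(\pi)$ and all large $n$, we have $Q^n(T(x')|z)\le2^{-nE'}$ for all $z$ and all $x'$ of type $\pi_n$.
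\end{lemma}

\begin{proof}
Let $\Gamma_n$ be the set of joint types of triples $(x,y_1,y_2)$ with $x$ of type $\pi_n$ and $y_1,y_2\in T(x)$. Every limit point of a sequence $\tau_n\in\Gamma_n$ lies in $\Gamma(\pi)$.

Let $W_n=P^n$. Since $\mu\le2^{o(n)}\pi^n$, expanding the square gives
\[
\sum_x\mu(x)F(x,x')^2\le2^{o(n)}R_\pi^n\big(T(x')\times T(x')\big)\le\max_{\tau\in\Gamma_n}2^{-nD(\tau\|\pi_n\times R_\pi)+o(n)} .
\]
The first claim follows from compactness and the lower semicontinuity of $D$.

Let $W_n=\bar P^n$, and let $H_0=H(Y|X)$ under $\pi P$. Every $y\in T(x)$ has probability $2^{-nH_0+o(n)}$ on input $x$, and other words have probability zero. Thus
\[
\|F\|_2^2\le2^{-2nH_0+o(n)}\sum_{y_1,y_2}\mu\{x:y_1,y_2\in T(x)\}^2 .
\]
Split the set in braces according to the joint type $\tau\in\Gamma_n$; this costs a polynomial factor. A given $\tau$ is compatible with at most $2^{nH_\tau(Y_1Y_2)}$ pairs $(y_1,y_2)$, and for each pair its part has measure at most $2^{-nI_\tau(X;Y_1Y_2)+o(n)}$. The exponent is therefore at least
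\[
\min_{\tau\in\Gamma_n}\big[2H_0+2I_\tau(X;Y_1Y_2)-H_\tau(Y_1Y_2)\big]-o(1).
\]
The bracket is continuous in $\tau$. On $\Gamma(\pi)$ it equals $I(X;Y_1Y_2)+I(Y_1;Y_2|X)$, which proves the second claim.

Finally, the words $y$ for which $(x',z,y)$ has a given joint type $\tau$ have total probability at most $2^{-nd}$ under $Q^n(\cdot|z)$, where
\[
d=\sum_{a,a'}\tau_{XZ}(a,a')\,D(\tau_{Y|a,a'}\|Q(\cdot|a'))\ge\sum_a\pi_n(a)\min_{Q'\in K}D(\tau_{Y|a}\|Q')
\]
by joint convexity. For $y\in T(x')$ and $\pi(a)>0$, the distribution $\tau_{Y|a}$ tends uniformly to $P(\cdot|a)$. As $K$ is compact and $D$ is lower semicontinuous, the right side has lower limit at least $\Delta(\pi)$. Summing over types proves the third claim.
\end{proof}

Lemma \ref{lem:selection} will handle messages of length $O(n)$. Longer messages are first shortened, as in \cite{gemmell,nss}.

\begin{lemma}\label{lem:hash}
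Let $\lambda\ge32$ be an integer. A classical protocol for messages of $16\lambda$ bits can be turned into one for any length $k$, without increasing $p_{de}$ and with $p_{fa}$ increased by at most $2^{-\lambda}$. If $k=O(\lambda)$, this adds a bounded number of rounds.
\end{lemma}

\begin{proof}
Shorter messages are padded. For $k>16\lambda$, let $f=\lambda+2\lceil\log k\rceil$, and regard a message as a polynomial of degree less than $k$ over the field with $2^f$ elements. Alice sends $m$ and a fresh uniform field element $\kappa_A$. Bob answers with a fresh uniform $\kappa_B$. Alice then authenticates $(\kappa_A,\kappa_B,m(\kappa_A),m(\kappa_B))$ by a protocol for $4f\le k/2$ bits. Bob outputs the message $m'$ that he received if the authenticated string agrees with his own view, and $\bot$ otherwise.

Suppose there is a forgery, but none in the inner protocol. Then $m\ne m'$, and the two polynomials agree at both random points. The point drawn later was drawn after both $m$ and $m'$ were fixed. Allowing for either order, this has probability at most $2k2^{-f}\le2^{1-\lambda}/k$. Repeat the reduction until the length is at most $16\lambda$. The length at least halves each time, so the added errors sum to less than $2^{-\lambda}$.
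\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:protocol}]
Write $B$ for $B^-$ or $B^+$, according to the channel. Choose $\pi$, $E'>E$, $s>2$ and $\eta>0$ such that $E'<\Delta(\pi)$ and $E'<B(\pi)/s-\eta$. Put
\[
\lambda=\lceil nE'\rceil,\qquad b=\lceil\eta n\rceil,\qquad\ell=\lfloor(s/2-1)b\rfloor,\qquad r=\lceil16\lambda/\ell\rceil .
\]
Then $r$ is bounded. Run the basic protocol with the table from Lemma \ref{lem:selection}. With Eve blocked, $t=t'$, so $p_{de}\to0$.

In an attack, Bob's sample is drawn after $t'$ is fixed. If it comes from Alice's block, a forgery requires $m\ne m'$ and then has conditional probability $F(c(t),c(t'))$. Since $0\le F\le1$, we have $\|F\|_s\le\|F\|_2^{2/s}$. By Lemmas \ref{lem:selection} and \ref{lem:payoff}, this case contributes at most $2^{\eta n-nB(\pi)/s+o(n)}\le2^{-nE'}$. A sample from Eve's channel is accepted with probability at most $2^{-nE'}$, by Lemma \ref{lem:payoff}. Lemma \ref{lem:hash} now gives a protocol for $k_n$ bits with $p_{fa}\le3\cdot2^{-nE'}\le2^{-nE}$ for large $n$.
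\end{proof}

\subsection{Every protocol can be attacked}\label{sec:attack}

Fix a quantum protocol, and run its opening conversation honestly on a uniform message. Let $\omega=(m_\omega,x_\omega)$ consist of the message and Alice's block. In this subsection, $\mu$ denotes the distribution of $\omega$. Let $g_\omega(y)$ be the probability, conditioned on $\omega$, that Bob outputs $m_\omega$ if he is handed the word $y$ and the closing conversation is honest. Define
\[
A(x,\omega)=\sum_yW(y|x)g_\omega(y),\qquad
\varphi(\omega)=\sum_{\omega'}\mu(\omega')A(x_{\omega'},\omega)A(x_\omega,\omega').
\]
Correctness says that $\Ex_\mu A(x_\omega,\omega)\ge1-p_{de}$. The function $\varphi$ measures the chance that two independent honest executions both succeed when their blocks are exchanged. Eve can achieve its square root.

\begin{lemma}\label{lem:swap}
Every quantum protocol for $k$-bit messages satisfies
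\[
p_{fa}\ge\Ex_\mu\sqrt{\varphi(\omega)}-2^{-k/2}.
\]
\end{lemma}

\begin{proof}
For fixed $\omega_0=(m_0,x_0)$, define an auxiliary protocol that does not use the noisy resource. Alice draws a uniform $m$ and follows the given protocol, but keeps her block $x$ to herself. If $m\ne m_0$, she raises her flag with probability $A(x,\omega_0)$; otherwise she does not raise it. Bob follows the given protocol with a word $y$ that he draws from $W(\cdot|x_0)$ himself. He raises his flag if his output is neither $\bot$ nor $m_0$. An honest execution raises both flags with probability at least
\[
\sum_{\omega:\,m_\omega\ne m_0}\mu(\omega)A(x_\omega,\omega_0)A(x_0,\omega)\ge\varphi(\omega_0)-2^{-k}.
\]
By Theorem \ref{thm:kitaev}, the optimal cheating probabilities satisfy $\alpha(\omega_0)\beta(\omega_0)\ge\varphi(\omega_0)-2^{-k}$. We turn each of them into an attack.

In the first attack, Eve runs an honest copy of Alice, on a uniform message, through the opening conversation with Bob. She obtains $\omega_0\sim\mu$ and leaves Bob waiting. She gives the real Alice an independent uniform $m$, and plays the strategy attaining $\alpha(\omega_0)$ until Alice enters a block $x$. She delivers this block and lets her copy of Alice finish with Bob. Given $\omega_0$, the two opening conversations are independent, so Bob outputs $m_0$ with probability $A(x,\omega_0)$. This is a forgery if $m\ne m_0$. Hence $p_{fa}\ge\Ex\,\alpha(\omega_0)$.

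In the second attack, Eve gives the real Alice a uniform message and plays an honest Bob until Alice enters her block. Again she obtains $\omega_0\sim\mu$. She holds the block, and plays the strategy attaining $\beta(\omega_0)$ against the real Bob. When Bob expects his noisy word, she delivers the block. Any output other than $\bot$ and $m_0$ is a forgery. Hence $p_{fa}\ge\Ex\,\beta(\omega_0)$.

It follows that $p_{fa}\ge\Ex(\alpha+\beta)/2\ge\Ex\sqrt{\alpha\beta}\ge\Ex\sqrt\varphi-2^{-k/2}$.
\end{proof}

It remains to show that no choice of blocks and tests makes $\varphi$ too small. The counting step is a Cauchy--Schwarz argument of the kind used in the Johnson and Elias bounds for codes.

\begin{proof}[Proof of Proposition \ref{prop:attack}]
All polynomial factors and $o(\cdot)$ terms in this proof depend only on $P$ and $Q$.

\emph{Choosing a type.} Let $\tilde g_\omega(y)=g_\omega(y)$ if $W(y|x_\omega)\ge\frac12P^n(y|x_\omega)$, and $\tilde g_\omega(y)=0$ otherwise. The excluded words have probability at most $2\delta$ under $P^n(\cdot|x_\omega)$. So the mean of $\sum_yP^n(y|x_\omega)\tilde g_\omega(y)$ is at least $1-p_{de}-3\delta\ge7/8$. By Markov's inequality,
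\begin{equation}\label{eq:good}
\sum_yP^n(y|x_\omega)\tilde g_\omega(y)\ge\frac34
\end{equation}
with probability at least $1/2$. Hence there are a type $\pi$ and a set $\Omega$ with $\mu(\Omega)\ge1/\mathrm{poly}(n)$, such that every $\omega\in\Omega$ satisfies \eqref{eq:good} and has $x_\omega$ of type $\pi$.

\emph{Using Eve's channel.} Suppose $\Delta(\pi)<\infty$. For each symbol $a$, let $Q^*(\cdot|a)\in K$ attain the minimum in the definition of $\Delta$. Eve leaves Alice idle and runs a copy of her with Bob. In place of the block $x_\omega$, she enters independent random symbols chosen so that Bob's word has distribution $Q^{*n}(\cdot|x_\omega)$. For $\omega\in\Omega$ and $y\sim P^n(\cdot|x_\omega)$, the variable $\log[P^n(y|x_\omega)/Q^{*n}(y|x_\omega)]$ is a sum of independent bounded terms, with total mean $n\Delta(\pi)$. It exceeds $n\Delta(\pi)+n^{2/3}$ with probability $o(1)$. Together with \eqref{eq:good}, this gives
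\begin{equation}\label{eq:inject}
p_{fa}\ge\mu(\Omega)\,\big(\tfrac34-o(1)\big)\,2^{-n\Delta(\pi)-n^{2/3}}\ge2^{-n\Delta(\pi)-o(n)} .
\end{equation}

\emph{Using Alice's block.} Let $V\in\Gamma(\pi)$ attain $B^+(\pi)$. For $\omega\in\Omega$, draw $(y_1,y_2)$ by passing $x_\omega$ through the memoryless channel $V_{Y_1Y_2|X}$. Each word has distribution $P^n(\cdot|x_\omega)$. By \eqref{eq:good} and the inequality $uv\ge u+v-1$ on $[0,1]^2$, the mean of $\tilde g_\omega(y_1)\tilde g_\omega(y_2)$ is at least $1/2$. With probability $1-o(1)$, the joint type of $(x_\omega,y_1,y_2)$ is within $n^{-1/3}$ of $V$ in every entry.

By the pigeonhole principle, there are one such type $\tau$ and a set $\Omega'\subseteq\Omega$ with $\mu(\Omega')\ge1/\mathrm{poly}(n)$, such that for every $\omega\in\Omega'$ the function
\[
f_\omega(y_1,y_2)=\tilde g_\omega(y_1)\,\tilde g_\omega(y_2)\,\mathbf 1\{(x_\omega,y_1,y_2)\text{ has type }\tau\}
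\]
has mean at least $1/\mathrm{poly}(n)$. All pairs that form the type $\tau$ with $x_\omega$ are equally likely, so
\begin{equation}\label{eq:mass}
\sum_{y_1,y_2}f_\omega(y_1,y_2)\ge2^{nH_\tau(Y_1Y_2|X)}/\mathrm{poly}(n).
\end{equation}

Let $J(\tau)$ be the relative entropy of $\tau$ with respect to $\tau_X(x)P(y_1|x)P(y_2|x)$, and put $\rho=2^{-n[H_\tau(Y_1Y_2|X)+J(\tau)]}$. If $f_\omega(y_1,y_2)f_{\omega'}(y_1,y_2)>0$, then both triples have type $\tau$, and
\[
W(y_1|x_\omega)W(y_2|x_{\omega'})\ge\tfrac14P^n(y_1|x_\omega)P^n(y_2|x_{\omega'})=\rho/4 .
\]
Also $g_{\omega'}(y_1)g_\omega(y_2)\ge f_\omega(y_1,y_2)f_{\omega'}(y_1,y_2)$. Therefore, for $\omega,\omega'\in\Omega'$,
\[
A(x_\omega,\omega')A(x_{\omega'},\omega)\ge\frac\rho4\sum_{y_1,y_2}f_\omega(y_1,y_2)f_{\omega'}(y_1,y_2).
\]
All the functions $f_\omega$ are supported on one set of at most $2^{nH_\tau(Y_1Y_2)}$ pairs. For every $S\subseteq\Omega'$, the Cauchy--Schwarz inequality and \eqref{eq:mass} give
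\begin{equation}\label{eq:cs}
\sum_{\omega\in S}\mu(\omega)\varphi(\omega)\ge\frac\rho4\sum_{y_1,y_2}\Big(\sum_{\omega\in S}\mu(\omega)f_\omega(y_1,y_2)\Big)^2\ge\kappa\,\mu(S)^2,
\end{equation}
where $\kappa=2^{-n[I_\tau(X;Y_1Y_2)+J(\tau)]}/\mathrm{poly}(n)$.

The bracket in $\kappa$ is uniformly continuous on the compact set of distributions supported where $P(y_1|x)P(y_2|x)>0$. This set contains $V$ and $\tau$, and $J(V)=I_V(Y_1;Y_2|X)$. Hence $\kappa\ge2^{-nB^+(\pi)-o(n)}$.

Apply \eqref{eq:cs} to $S=\{\omega\in\Omega':\varphi(\omega)<\kappa\mu(\Omega')/2\}$. It yields $\mu(S)\le\mu(\Omega')/2$, and so
\[
\Ex\sqrt\varphi\ge\sqrt\kappa\,\big(\mu(\Omega')/2\big)^{3/2}\ge2^{-nB^+(\pi)/2-o(n)} .
\]
The term $2^{-k/2}\le|\X|^{-n}$ is negligible in comparison, because $B^+(\pi)\le\log|\X|$. Lemma \ref{lem:swap} thus gives $p_{fa}\ge2^{-nB^+(\pi)/2-o(n)}$. This bound and \eqref{eq:inject} hold for the same $\pi$, which proves the proposition.
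\end{proof}

\section{Special cases and extensions}\label{sec:ext}

We first evaluate the bounds for erasure channels and for binary symmetric channels. We then compare them with the square-root barrier in general, and finally remove the adversary's power to delay. Throughout, $W_n=P^n$, and exponents refer to message lengths $k_n\ge2n\log|\X|$.

\subsection{Erasure channels}

\begin{corollary}\label{cor:erasure}
Let $P$ and $Q$ be erasure channels on the same alphabet of size $a\ge2$, with erasure probabilities $0\le p<q\le1$. Let $I_\gamma$ be the mutual information between two $Bernoulli(p)$ variables that both equal 1 with probability $\gamma$. Then
\[
E_{cl}=E_{qu}=\min\Big\{D(p\|q),\ \frac12\min_{\max\{0,2p-1\}\le\gamma\le p}\big[(1-\gamma)\log a+I_\gamma\big]\Big\}.
\]
\end{corollary}

\begin{proof}
The element of $K$ closest to $P(\cdot|x)$ is $Q(\cdot|x)$, so $\Delta(\pi)=D(p\|q)$ for every $\pi$. Write $\psi(\gamma)=(1-\gamma)\log a+I_\gamma$. An element $V$ of $\Gamma(\pi)$ is determined by the probabilities $\gamma_x$ that both outputs are erased given $X=x$. Taking all $\gamma_x$ equal to $\gamma$ gives
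\[
B^+(\pi)\le(1-\gamma)H(\pi)+I_\gamma\le\psi(\gamma).
\]
Now let $\pi$ be uniform, and consider a pair of outputs that is possible given $x$. Its probability under $R_\pi$ is $P(y_1|x)P(y_2|x)$ if both are erased, and $1/a$ times this otherwise. Hence $D(V_{Y_1Y_2|x}\|R_\pi)=\psi(\gamma_x)$, and $B^-(\pi)=\min\psi$. Thus $E^-=E^+$.
\end{proof}

For $a=2$ and $p=1/2$ we have $\psi(\gamma)=2-\gamma-h(2\gamma)$, whose minimum is $2-\log(1+\sqrt2)$. This gives the value quoted in the introduction.

The case $a=2$, $p=0$, $q=1$ corresponds to $n$ noiseless authenticated bits. Here Lemma \ref{lem:swap} extends the lower bound of \cite{nss} to quantum protocols, with no asymptotic loss.

\begin{corollary}
If Alice's block consists of $n$ noiseless bits, every quantum protocol for $k$-bit messages has $p_{fa}\ge(1-p_{de})^{3/2}\,2^{-n/2}-2^{-k/2}$.
\end{corollary}

\begin{proof}
Let $\nu(x)=\sum_{\omega:\,x_\omega=x}\mu(\omega)g_\omega(x)$, so that $\sum_x\nu(x)\ge1-p_{de}$. Keeping only the terms with $x_{\omega'}=x_\omega$ gives $\varphi(\omega)\ge g_\omega(x_\omega)\nu(x_\omega)$. As $\sqrt g\ge g$, we get $\Ex\sqrt\varphi\ge\sum_x\nu(x)^{3/2}$. By convexity this is at least $(1-p_{de})^{3/2}2^{-n/2}$.
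\end{proof}

\subsection{Binary symmetric channels}

We now take the main example of \cite{ostrev}. Let $\theta=1-2p$ and $C=1-h(p)$. For $0\le\delta\le2p$, let $J_\delta$ be the mutual information between two $Bernoulli(p)$ variables that differ with probability $\delta$. Put
\[
L(p)=\frac C{1+\theta^2},\qquad U(p)=\min_{0\le\delta\le2p}\Big[C+J_\delta-\frac{1-h(\delta)}2\Big].
\]

\begin{corollary}\label{cor:bsc}
For binary symmetric channels with parameters $0\le p<q\le1/2$,
\[
\min\{D(p\|q),L(p)\}\le E_{cl}\le E_{qu}\le\min\{D(p\|q),U(p)\}.
\]
As $p\to1/2$, both $L(p)$ and $U(p)$ equal $C\,(1-\theta^2+O(\theta^4))$.
\end{corollary}

\begin{proof}
The set $K$ consists of the Bernoulli distributions with parameter in $[q,1-q]$, so $\Delta(\pi)=D(p\|q)$ for every $\pi$.

For the upper bound, let the two noise bits be independent of $X$ and differ with probability $\delta$. Then $H(Y_1Y_2)\le1+h(\delta)$ and $H(Y_1Y_2|X)=2h(p)-J_\delta$. So $B^+(\pi)\le1+h(\delta)-2h(p)+2J_\delta$, which gives $B^+(\pi)\le2U(p)$ for every $\pi$.

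For the lower bound, let $\pi$ be uniform. Bonami's two-point inequality \cite{bonami} states that every function $f\ge0$ on $\{0,1\}$ satisfies
\[
\sum_{y_1,y_2}R_\pi(y_1,y_2)f(y_1)f(y_2)\le\Big(\tfrac12f(0)^{1+\theta^2}+\tfrac12f(1)^{1+\theta^2}\Big)^{2/(1+\theta^2)} .
\]
Fix $x$ and take $f(y)=(2P(y|x))^{1/(1+\theta^2)}$, for which the right side is 1. For every $V\in\Gamma(\pi)$, Gibbs' inequality then gives
\[
D(V_{Y_1Y_2|x}\|R_\pi)\ge\Ex_V\big[\log f(Y_1)+\log f(Y_2)\,\big|\,X=x\big]=\frac{2C}{1+\theta^2}.
\]
Hence $B^-(\pi)\ge2L(p)$, and in particular $L(p)\le U(p)$.

For the expansion, take $\delta=1/2-\theta^2$. Written as signs, the noise bits have mean $\theta$ and covariance $\theta^2$. In natural units, $J_\delta=\theta^4/2+O(\theta^6)$, the term $1-h(\delta)$ is $2\theta^4+O(\theta^8)$, and $C=\theta^2/2+O(\theta^4)$. Thus $U(p)\le C(1-\theta^2+O(\theta^4))$, which matches the expansion of $L(p)$.
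\end{proof}

Some values follow, with $L$ rounded down and $U$ rounded up.
\begin{center}
\begin{tabular}{c|cccc}
$p$ & $C/2$ & $L(p)$ & $U(p)$ & $C$\\ \hline
0.05 & 0.357 & 0.394 & 0.423 & 0.714\\
0.10 & 0.266 & 0.323 & 0.349 & 0.531\\
0.25 & 0.094 & 0.150 & 0.156 & 0.189\\
0.40 & 0.0145 & 0.0279 & 0.0280 & 0.0290
\end{tabular}
\end{center}
For example, when $p=0.25$ the optimal exponent is exactly $D(p\|q)$ for all $p<q\le0.47$.

\subsection{When is the barrier broken?}

The gain is not special to these examples. Any overlap between distinct output distributions that are used to achieve capacity produces it, provided that Eve's own channel is not the bottleneck.

\begin{corollary}
Let $C>0$. Then $E_{qu}<C$. Suppose further that some capacity-achieving $\pi$ has $\Delta(\pi)>C/2$, and that its support contains two symbols whose output distributions are distinct but have intersecting supports. Then $E_{cl}>C/2$.
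\end{corollary}

\begin{proof}
Conditionally independent outputs give $B^+(\pi)\le2I(X;Y_1)-I(Y_1;Y_2)$. The right side is continuous in $\pi$, and equals $2C$ only if $I(X;Y_1)=C$ and $Y_1,Y_2$ are independent. Independence means that $P(y|X)$ has zero variance for every $y$, so that $I(X;Y_1)=0$. The maximum over $\pi$ is therefore less than $2C$.

For the second claim, note that $B^-(\pi)\ge I(X;Y_1)=C$, and suppose that some $V$ gives equality. Then $V_{Y_1Y_2}=R_\pi$ and $I_V(X;Y_2|Y_1)=I_V(X;Y_1|Y_2)=0$. So whenever $R_\pi(y_1,y_2)>0$, the outputs $y_1$ and $y_2$ induce the same posterior on $X$. Let $x,x'$ be the two given symbols, with a common output $y^*$. Every $y$ that is possible under $x$ or $x'$ has $R_\pi(y,y^*)>0$. It follows that $P(y|x)P(y^*|x')=P(y|x')P(y^*|x)$ for all $y$. The two distributions are then proportional and hence equal, a contradiction. So $B^-(\pi)>C$, and $E^->C/2$.
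\end{proof}

\subsection{Adversaries that cannot delay}

In the basic resource of \cite{ostrev}, Alice's block reaches Bob at the moment Eve sees it. This can only help our protocol. The second attack in Lemma \ref{lem:swap}, however, needs to be changed.

\begin{proposition}
Suppose that Eve can neither delay nor block Alice's block. Proposition \ref{prop:attack} still holds for classical protocols in which Alice enters her block in immediate response to a message from Bob or to her own input.
\end{proposition}

\begin{proof}
We may start the protocol with Alice sending $m$ and Bob sending an empty reply, both otherwise ignored. This changes neither error, since Eve chooses $m$ and the time of its entry. The opening conversation then ends with a message from Bob, and its transcript $t$ determines the message $m(t)$.

Redefine $\omega=(t,x)$, and define $g_\omega$, $A$ and $\varphi$ as before. The proof of Proposition \ref{prop:attack} applies unchanged to this finer $\omega$, and the attack behind \eqref{eq:inject} leaves Alice idle. So it suffices to prove Lemma \ref{lem:swap} again.

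Let $A^*(x,t)$ be the maximum of $A(x,(t,x'))$ over all $x'$ with $\mu(t,x')>0$, or zero if there is none. In a classical protocol, given the transcript, Bob's private state is independent of his partner's, and its distribution does not depend on his partner's strategy. Suppose that Bob has seen $t$ and that the block $x$ is sent. Eve can choose the best $x'$, sample a state of Alice conditioned on $(t,x')$, and finish honestly. Bob then outputs $m(t)$ with probability $A^*(x,t)$.

Fix $t_0$, and let $x_0$ have distribution $\mu(\cdot|t_0)$. The auxiliary protocol is now the opening conversation on a uniform message. A party whose transcript $t$ has $m(t)=m(t_0)$ raises no flag. Otherwise Alice, with block $x$, raises hers with probability $A^*(x,t_0)$, and Bob raises his with probability $\Ex_{x_0}A^*(x_0,t)$. Theorem \ref{thm:kitaev} gives
\[
\alpha(t_0)\beta(t_0)\ge\Ex_{x_0}\varphi(t_0,x_0)-2^{-k}.
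\]

To forge with probability $\Ex\,\alpha(t_0)$, Eve generates $t_0$ honestly with Bob, and then cheats against Alice. To forge with probability $\Ex\,\beta(t_0)$, she generates $t_0$ honestly with Alice but withholds its last message. She cheats against Bob, and only then releases that message, whereupon Alice sends $x_0\sim\mu(\cdot|t_0)$. In both cases Eve finishes as described above. By concavity of the square root, $p_{fa}\ge\Ex\sqrt{\alpha\beta}\ge\Ex\sqrt\varphi-2^{-k/2}$.
\end{proof}

The protocols of Section \ref{sec:protocol} have this form. Within this class of protocols, all our statements about $E_{cl}$ therefore hold for the basic resource too.

\section{Conclusion and future work}\label{sec:concl}

A noisy block whose output is hidden from the adversary can give more security than all the bits it is able to carry. We have bounded this security for classical and quantum protocols. We have found its exact exponent for erasure channels, for a range of binary symmetric channels, and for all trimmed channels. In each of these cases quantum communication does not improve the exponent.

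Several questions remain open. One is the exact exponent for all untrimmed channels. By Theorem \ref{thm:main}, a better general attack would have to exploit atypical noise on Alice's channel. Another is whether the table in Lemma \ref{lem:selection} can be made efficiently computable. A last one is whether Alice gains by spreading her $n$ symbols adaptively over the conversation, a case that our converse does not cover.

\begin{thebibliography}{99}

\bibitem{myopic} M. Bakshi, A. Beemer, O. Kosut, E. Graves, J. Kliewer and P. Yu. Authentication against a myopic adversary. arXiv:2001.03593.

\bibitem{bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2), 1970.

\bibitem{ck} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Second edition, Cambridge University Press, 2011.

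\bibitem{gemmell} P. Gemmell and M. Naor. Codes for interactive authentication. In \emph{CRYPTO}, 1993.

\bibitem{ggl} O. Goldreich, S. Goldwasser and N. Linial. Fault-tolerant computation in the full information model. \emph{SIAM Journal on Computing}, 27(2), 1998.

\bibitem{gw} G. Gutoski and J. Watrous. Toward a general theory of quantum games. In \emph{STOC}, 2007. arXiv:quant-ph/0611234.

\bibitem{jiang1} S. Jiang. Keyless authentication in a noisy model. \emph{IEEE Transactions on Information Forensics and Security}, 9(6), 2014.

\bibitem{jiang2} S. Jiang. On the optimality of keyless authentication in a noisy model. arXiv:1409.1657.

\bibitem{mz} J. Marcinkiewicz and A. Zygmund. Sur les fonctions ind\'ependantes. \emph{Fundamenta Mathematicae}, 29, 1937.

\bibitem{maurer} U. Maurer. Constructive cryptography: a new paradigm for security definitions and proofs. In \emph{Theory of Security and Applications}, 2011.

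\bibitem{mr} U. Maurer and R. Renner. Abstract cryptography. In \emph{Innovations in Computer Science}, 2011.

\bibitem{lazy} M. Naor, L. Rotem and G. Segev. The security of lazy users in out-of-band authentication. In \emph{TCC}, 2018.

\bibitem{nss} M. Naor, G. Segev and A. Smith. Tight bounds for unconditional authentication protocols in the manual channel and shared key models. In \emph{CRYPTO}, 2006.

\bibitem{ostrev} D. Ostrev. Composable, unconditionally secure message authentication without any secret key. arXiv:1804.01797.

\bibitem{tulai} W. Tu and L. Lai. Keyless authentication and authenticated capacity. \emph{IEEE Transactions on Information Theory}, 64(5), 2018.

\bibitem{vaudenay} S. Vaudenay. Secure communications over insecure channels based on short authenticated strings. In \emph{CRYPTO}, 2005.

\bibitem{wegman} M. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. \emph{Journal of Computer and System Sciences}, 22(3), 1981.

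\end{thebibliography}

\end{document}
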